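\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HOAG}{\textsc{Hoag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{alg}{Algorithm}

\title{A short convergence proof for hyperparameter optimization\\ with approximate gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous hyperparameters can be tuned by gradient descent even when the model fit and the linear system behind each gradient are solved inexactly. Pedregosa (2016) proved that for the resulting algorithm, \HOAG, summable tolerances drive the gradient mapping to zero. We give a proof of this theorem that fits on one page and needs no convexity of the inner or outer objective. It treats the errors of the two solvers as variables. The approximate gradient is a Lipschitz function of these variables by Cramer's rule, so each iteration does as well as an exact projected gradient step, up to a multiple of the tolerance. The same observation proves that the outer objective is smooth, which the original proof assumes.
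\end{abstract}

\section{Introduction}

The accuracy of a learned model often depends on a few continuous hyperparameters, such as a regularization weight or a kernel width. One way to choose them is to run gradient descent on a validation loss. Each gradient requires fitting the model and solving a linear system, and in practice both computations are stopped early.

The \HOAG\ algorithm of \citet{pedregosa} stops both at a tolerance $\varepsilon_k$ in iteration $k$. The main theorem of that paper (Theorem~2, as corrected in 2022) says that the gradient mapping tends to zero if $\sum_k\varepsilon_k<\infty$. Its proof follows the two errors through every stage of the computation. Later analyses sharpen the estimates, usually under stronger assumptions, but keep this plan.

We show that the errors need not be followed, because it is enough to know that an iteration depends on them in a Lipschitz way. The theorem is Pedregosa's and our tools are classical. Our contribution is a shorter argument, in two parts:
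\begin{itemize}
\item We write the true and the approximate gradient as two values of one Lipschitz function. This removes the perturbation analysis of the linear system and the splitting of the gradient error into terms.
\item We compare each iteration with the exact step taken from the same point. This removes the descent inequality for inexact steps and the subsequent passage from step lengths to the gradient mapping.
\end{itemize}

\noindent{\bf Notation.} We keep the notation of \citet{pedregosa} where possible. For a function of $(x,\lambda)\in\RR^n\times\RR^s$, the partial gradients are $\nabla_1$ and $\nabla_2$, the Hessian in $x$ is $\nabla_1^2$, and the $n\times s$ matrix of mixed derivatives is $\nabla^2_{1,2}$. Norms are Euclidean, and $P_\DD$ is the projection onto $\DD$.

\subsection{Problem setting}\label{sec:setting}

Given an inner objective $h$, an outer objective $g$ and a domain $\DD\subseteq\RR^s$, the problem is
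\begin{equation}\tag{HO}
\min_{\lambda\in\DD}\ f(\lambda)\triangleq g(X(\lambda),\lambda),
\qquad X(\lambda)\in\argmin_{x\in\RR^n}h(x,\lambda).
\end{equation}
If the inner problem has several solutions, $X$ is understood to follow a continuous branch of them. The original proof uses this convention when it differentiates $X$, and the theorem is false without it (Appendix~\ref{app:examples}).

Suppose that $g$ is $C^1$, that $h$ is $C^2$, and that $\nabla_1^2h$ is invertible at each point $(X(\lambda),\lambda)$. By the implicit function theorem, the solutions of $\nabla_1h=0$ near such a point form the graph of a $C^1$ function of $\lambda$. By continuity, $X$ agrees locally with this function, which also defines the derivatives at the boundary of $\DD$. (If $X(\lambda)$ is the only stationary point of $h(\cdot,\lambda)$, this agreement is automatic and no convention is needed.) Thus $X$ and $f$ are $C^1$. Differentiating $\nabla_1h(X(\lambda),\lambda)=0$ and applying the chain rule gives
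\begin{equation}\label{eq:grad}
\nabla f(\lambda)=\nabla_2g-(\nabla^2_{1,2}h)^T(\nabla_1^2h)^{-1}\nabla_1g,
\end{equation}
with the right-hand side evaluated at $(X(\lambda),\lambda)$.

\section{\HOAG\ as a function of its errors}

We first recall the algorithm.

\begin{alg}[\HOAG]
Start from $\lambda_1\in\DD$. For $k=1,2,\ldots$:
\begin{enumerate}[(i)]
\item Choose any $x_k$ whose error $u_k\triangleq x_k-X(\lambda_k)$ has norm at most $\varepsilon_k$.
\item Choose any $q_k$ whose residual $r_k\triangleq\nabla_1^2h(x_k,\lambda_k)\,q_k-\nabla_1g(x_k,\lambda_k)$ has norm at most $\varepsilon_k$.
\item Set $p_k=\nabla_2g(x_k,\lambda_k)-\nabla^2_{1,2}h(x_k,\lambda_k)^Tq_k$.
\item Set $\lambda_{k+1}=P_\DD\big(\lambda_k-\frac1Lp_k\big)$.
\end{enumerate}
\end{alg}

The vector $q_k$ solves exactly the linear system whose right-hand side is $\nabla_1g+r_k$. This suggests defining
\begin{equation}\label{eq:G}
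G(\lambda,u,r)\triangleq\nabla_2g-(\nabla^2_{1,2}h)^T(\nabla_1^2h)^{-1}(\nabla_1g+r),
\end{equation}
with all derivatives now evaluated at $(X(\lambda)+u,\lambda)$. Then
\begin{equation}\label{eq:values}
\nabla f(\lambda)=G(\lambda,0,0)
\qquad\text{and}\qquad
p_k=G(\lambda_k,u_k,r_k),
\end{equation}
the second identity holding whenever $\nabla_1^2h(x_k,\lambda_k)$ is invertible.

\subsection{Related work}

Three lines of work are close to ours.

\medskip\noindent{\bf The original proof.} \citet{pedregosa} first shows that several auxiliary sequences are bounded. He then compares the exact solutions of the linear systems at $X(\lambda_k)$ and at $x_k$ by a perturbation theorem \citep[\S7.1]{higham}, compares the second solution with $q_k$, and splits the gradient error into three terms. A descent inequality for the inexact step gives $\lambda_{k+1}-\lambda_k\to0$, and a last estimate carries this over to the gradient mapping.

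\medskip\noindent{\bf Bounds on the gradient error.} For strongly convex inner problems, \citet[Lemma~2.2]{ghadimi} estimate the case $r=0$ of \eqref{eq:G} term by term, and deduce both an error bound and the smoothness of $f$. \citet[Lemmas~11--14]{ehrhardt} prove a local Lipschitz estimate for the same case and add a separate estimate for the residual. These are the closest precedents of Theorem~\ref{thm:lip}. Related bounds are due to \citet{grazzi}, who assume invertibility at every $x$, to \citet{ji}, who go through the exact solution of the linear system, and to \citet{song}, who work along a nondegenerate branch. For affine state equations, \citet{macedo} parametrize inexact solutions by their residuals and obtain bounds that are uniform on compact sets.

All of these works estimate the sources of error separately. Reading a residual as a change in the data, which lets us avoid this, is the basic device of backward error analysis \citep{higham}.

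\medskip\noindent{\bf Inexact descent.} Summable errors are a standard hypothesis for proximal gradient methods \citep{schmidt}. Viewing an inexact step as a displaced exact step is also well established, for instance in work on perturbation resilience \citep{jin}. For convex objectives, \citet{reem} pay for the displacement with a Lipschitz bound on the objective, as we do, and \citet{ghadimi} use the exact step to bound the iterates. Recent analyses of inexact projected steps in bilevel problems include \citet{elkhoury} and \citet{masiha}.

\section{Analysis}

We work under the three assumptions of \citet{pedregosa}:
\begin{itemize}
\item (A1) The gradient of $g$ and the Hessian of $h$ are Lipschitz.
\item (A2) For each $\lambda\in\DD$, the matrix $\nabla_1^2h(X(\lambda),\lambda)$ is invertible.
\item (A3) The set $\DD$ is nonempty, convex and compact.
\end{itemize}
We state the regularity of $G$ first and the convergence theorem second. Both are proved in full in Appendix~\ref{app:analysis}.

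\begin{theorem}[The gradient is Lipschitz in the errors]\label{thm:lip}
There is a closed ball $B\subset\RR^n$, centered at $0$ and of positive radius, such that $G$ is defined and Lipschitz on $\DD\times B\times B$.
\end{theorem}

By \eqref{eq:values}, this has two immediate consequences. First, $\nabla f$ is Lipschitz on $\DD$. As in the original paper, the number $L>0$ in step (iv) is taken to be a Lipschitz constant of $\nabla f$. Second, if $\varepsilon_k\to0$, then $u_k$ and $r_k$ eventually lie in $B$, so
\begin{equation}\label{eq:error}
\|p_k-\nabla f(\lambda_k)\|\le M\varepsilon_k\qquad\text{for all large }k,
\end{equation}
where $M$ is $\sqrt2$ times the Lipschitz constant of $G$. This recovers Theorem~1 of \citet{pedregosa}.

Denote the exact projected gradient step by
\[
T(\lambda)\triangleq P_\DD\big(\lambda-\tfrac1L\nabla f(\lambda)\big).
\]
The scaled gradient mapping is $\lambda-T(\lambda)$, which vanishes exactly at the stationary points of $f$ on $\DD$.

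\begin{theorem}[Global convergence; \citealp{pedregosa}]\label{thm:main}
If $\sum_k\varepsilon_k<\infty$, then $\sum_k\|\lambda_k-T(\lambda_k)\|^2<\infty$. In particular,
\[
\lim_{k\to\infty}\big\|\lambda_k-P_\DD\big(\lambda_k-\tfrac1L\nabla f(\lambda_k)\big)\big\|=0.
\]
If moreover, for each large $k$, at least one of the points $\lambda_k-\frac1Lp_k$ and $\lambda_k-\frac1L\nabla f(\lambda_k)$ lies in $\DD$, then $\|\nabla f(\lambda_k)\|\to0$.
\end{theorem}

The original statement prints $\nabla f(x_k)$ for $\nabla f(\lambda_k)$, and words the last hypothesis as membership of the iterates in the domain. Its proof uses this to mean that the projection is inactive, so the hypothesis concerns the points before projection (see Appendix~\ref{app:examples}). Our formulation allows either the computed or the exact step. It also covers iterates that eventually lie in the interior of $\DD$, since points outside $\DD$ project onto its boundary.

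\section{Discussion and future work}

The proof gives slightly more than the original theorem. It needs only {\bf local regularity}, because (A1) is used on a bounded set. It therefore applies to the penalty $e^\lambda\|x\|^2$, whose Hessian is not globally Lipschitz. The finite sum in Theorem~\ref{thm:main} also gives the {\bf rate} $\min_{k\le N}\|\lambda_k-T(\lambda_k)\|=\mathcal O(N^{-1/2})$.

Longer arguments retain two advantages. The usual descent inequality for inexact steps involves the {\bf square of the gradient error} \citep[see, e.g.,][]{masiha}, which permits more slowly decreasing tolerances, and \eqref{eq:error} supplies the bound it needs. Term-by-term estimates give {\bf explicit constants}, which matter when tolerances are chosen adaptively. It would be useful to have computable estimates of $M$ and of the radius of $B$ under (A2) alone.

\begin{thebibliography}{99}

\bibitem[Ehrhardt and Roberts(2023)]{ehrhardt}
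M.~J. Ehrhardt and L.~Roberts. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.

\bibitem[El~Khoury et~al.(2026)]{elkhoury}
F.~El~Khoury, H.~Zenati, N.~Kallus, M.~Arbel and A.~Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

\bibitem[Ghadimi and Wang(2018)]{ghadimi}
S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018. We refer to the revised version dated December 2026.

\bibitem[Grazzi et~al.(2020)]{grazzi}
R.~Grazzi, L.~Franceschi, M.~Pontil and S.~Salzo. On the iteration complexity of hypergradient computation. In \emph{ICML}, 2020.

\bibitem[Higham(2002)]{higham}
N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem[Ji et~al.(2022)]{ji}
K.~Ji, M.~Liu, Y.~Liang and L.~Ying. Will bilevel optimizers benefit from loops. arXiv:2205.14224, 2022.

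\bibitem[Jin et~al.(2015)]{jin}
W.~Jin, Y.~Censor and M.~Jiang. Bounded perturbation resilience of projected scaled gradient methods. arXiv:1507.07302, 2015.

\bibitem[Macedo and Bueno(2026)]{macedo}
H.~G. Macedo and L.~F. Bueno. Inexact adjoint gradients and directional tolerances for full-potential airfoil optimization. arXiv:2605.17599, 2026.

\bibitem[Masiha et~al.(2026)]{masiha}
S.~Masiha, Z.~Shen, N.~Kiyavash and N.~He. Select-then-differentiate: Solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209, 2026.

\bibitem[Nesterov(2018)]{nesterov}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[Pedregosa(2016)]{pedregosa}
F.~Pedregosa. Hyperparameter optimization with approximate gradient. In \emph{ICML}, 2016. We refer to arXiv:1602.02355, as corrected in November 2022.

\bibitem[Reem and De~Pierro(2015)]{reem}
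D.~Reem and A.~De~Pierro. A new convergence analysis and perturbation resilience of some accelerated proximal forward-backward algorithms with errors. arXiv:1508.05631, 2015.

\bibitem[Schmidt et~al.(2011)]{schmidt}
M.~Schmidt, N.~Le~Roux and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{NIPS}, 2011.

\bibitem[Song et~al.(2026)]{song}
Y.~Song, S.~Zeng, J.~Zhang and L.~Zhang. A validation-driven bilevel optimization method for mesh-free PDE solvers and its error analysis. arXiv:2611.27347, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Analysis}\label{app:analysis}

The functions $X$ and $f$ are $C^1$ on the compact convex set $\DD$ (Section~\ref{sec:setting}), so both are Lipschitz. We also use two textbook facts \citep[see, e.g.,][]{nesterov}:
\begin{enumerate}[(a)]
\item $P_\DD$ is $1$-Lipschitz, and $(\alpha-P_\DD(\alpha))^T(\lambda-P_\DD(\alpha))\le0$ for all $\alpha\in\RR^s$ and $\lambda\in\DD$.
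\item If $\nabla f$ is $L$-Lipschitz on $\DD$, then $f(\beta)\le f(\lambda)+\nabla f(\lambda)^T(\beta-\lambda)+\frac L2\|\beta-\lambda\|^2$ for all $\lambda,\beta\in\DD$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The function $\det\nabla_1^2h(X(\lambda)+u,\lambda)$ is continuous, and by (A2) it has no zero with $u=0$. Since $\DD$ is compact, it has no zero on $K=\DD\times B\times B$ if $B$ is small enough. So $G$ is defined on $K$.

By Cramer's rule, each coordinate of $G$ is a polynomial in the entries of $r$, $\nabla g$ and $\nabla^2h$, divided by this determinant. These entries are Lipschitz on $K$, by (A1) and because $X$ is Lipschitz. On a compact set, sums and products of Lipschitz functions are Lipschitz, and so is the reciprocal of one that has no zero, as the identities
\[
ab-a'b'=a(b-b')+b'(a-a'),\qquad \frac1a-\frac1{a'}=\frac{a'-a}{aa'}
\]
show. Hence $G$ is Lipschitz on $K$.
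\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_k=T(\lambda_k)-\lambda_k$. Fact (a) with $\alpha=\lambda_k-\frac1L\nabla f(\lambda_k)$ and $\lambda=\lambda_k$ reads $\nabla f(\lambda_k)^Td_k\le-L\|d_k\|^2$. By (b), the exact step therefore satisfies $f(T(\lambda_k))\le f(\lambda_k)-\frac L2\|d_k\|^2$.

For large $k$, the bound \eqref{eq:error} and fact (a) give $\|\lambda_{k+1}-T(\lambda_k)\|\le M\varepsilon_k/L$. Since $f$ is Lipschitz, there is a constant $C$ such that, for these $k$,
\[
f(\lambda_{k+1})\ \le\ f(T(\lambda_k))+C\varepsilon_k\ \le\ f(\lambda_k)-\tfrac L2\|d_k\|^2+C\varepsilon_k .
\]
Sum over $k$. As $f$ is bounded on $\DD$ and $\sum_k\varepsilon_k<\infty$, we obtain $\sum_k\|d_k\|^2<\infty$.

For the last claim, the hypothesis says that $\nabla f(\lambda_k)=-Ld_k$ or $p_k=L(\lambda_k-\lambda_{k+1})$. In the second case $\|p_k\|\le L\|d_k\|+M\varepsilon_k$. By \eqref{eq:error}, in both cases $\|\nabla f(\lambda_k)\|\le L\|d_k\|+2M\varepsilon_k\to0$.
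\end{proof}

\section{Examples}\label{app:examples}

These examples are not used in the proof. They show that the two conventions with which we read the original statement are necessary. Take $n=s=1$, $\DD=[-1,1]$, $h(x,\lambda)=-\cos(2\pi x)$, $g(x,\lambda)=\lambda x$ and $L=1$, and carry out steps (i) and (ii) exactly. The inner minimizers are the integers, (A1)--(A3) hold, and $p_k=X(\lambda_k)$.

\medskip\noindent{\bf A discontinuous selection.} Let $X(0)=0$ and $X(\lambda)=1$ otherwise, so that $f(\lambda)=\lambda$. Started from $\lambda_1=0$, the algorithm never moves, and the gradient mapping equals $1$ at every iteration.

\medskip\noindent{\bf An active projection.} Let $X\equiv1$, so that again $f(\lambda)=\lambda$. Started from $\lambda_1=-1$, every iterate equals $-1$ and so belongs to $\DD$, yet $\nabla f(\lambda_k)=1$.

\end{document}
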